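# The Optimal Error Exponent for Computing the Gaussian LASSO from Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

[Rush, 2020] bounds the probability that approximate message passing (AMP) is far from the LASSO estimator by a quantity exponentially small in the sample size $n$. We determine how far the exponent can be raised if AMP is replaced by any algorithm that accesses the design through matrix–vector products. We assume an i.i.d. Gaussian design with $n/p\to\delta<1$, Gaussian noise, an i.i.d. sub-Gaussian signal, and a fixed penalty. The LASSO then selects exactly $n$ variables with probability $e^{-Jn+o(n)}$, where $J\in(0,\infty)$ is given by a finite-dimensional variational formula. We prove that every algorithm making $o(n)$ products misses the LASSO solution by mean squared distance $\epsilon\in(0,1)$ with probability at least $\exp\{-n(J+C\sqrt{\epsilon\log(e/\epsilon)}+o(1))\}$. Iterative soft thresholding attains every exponent below $J$ with $O(\log(e/\epsilon))$ products. Hence $J$ is the optimal exponent as $\epsilon\to0$, and for small $\epsilon$ the required number of products jumps from bounded to linear in $n$ at $J$. The corresponding exponent for AMP with state evolution thresholds is zero.

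## 1 INTRODUCTION

Consider observations $y=X\beta+w$, with a known design $X\in\mathbb R^{n\times p}$, an unknown signal $\beta\in\mathbb R^p$, and noise $w\in\mathbb R^n$. For $\lambda>0$, the LASSO estimator is

$$\widehat\beta=\arg\min_b\,\mathcal C(b),\qquad \mathcal C(b)=\tfrac12\|y-Xb\|^2+\lambda\|b\|_1. \tag{1}$$

For Gaussian $X$ with $n/p\to\delta$, [Bayati and Montanari, 2012] found the limiting loss of $\widehat\beta$ by showing that the AMP iterates $\beta^t$ approach it. [Rush, 2020] gave a large deviations form of this argument. There the algorithm is linked to the estimator by a bound (Theorem 3 of that paper) of the form

$$P\big(\|\beta^t-\widehat\beta\|^2/p\ge\epsilon+\nu_t^2\big)\le K_t\,e^{-\kappa_t n\epsilon^2}, \tag{2}$$

where $\nu_t\to0$ and $\kappa_t$ decays like an inverse power of $t!$.

The exponent in (2) deteriorates as the algorithm runs. One might expect the opposite from a well-chosen algorithm. The cost is convex, and when $\delta>1$ a bounded number of iterations achieves any prescribed exponent (Remark 3).

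We show that for $\delta<1$ and Gaussian noise there is a ceiling. It comes from the rare instances on which the LASSO *saturates*, that is, selects $n$ variables. On these instances the nonzero coefficients solve a square linear system. We compute the exact conditional law of the solution of that system given everything an algorithm has seen, together with some side information. It is a multivariate Student law with two degrees of freedom, and its heavy tail prevents the algorithm from ruling out a large error. The resulting lower bound is matched, as $\epsilon\to0$, by iterative soft thresholding.

Earlier work sharpens the upper bounds. [Li and Wei, 2024] analyze AMP for sparse regression over polynomially many iterations. [Miolane and Montanari, 2021] and [Celentano et al., 2023] prove exponential concentration for the LASSO and its sparsity. In their settings this makes saturation exponentially unlikely, but does not identify the rate. [Bellec, 2025] relates near-saturation to unbounded statistical error. [Bartolucci et al., 2026] compute large deviations of the optimal cost by the replica method.

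On the algorithmic side, lower bounds on matrix–vector products are known for linear systems [Braverman et al., 2020, Dereziński et al., 2026, Shamir, 2026, Wu and Fang, 2026]. The first and last of these also exploit square Gaussian matrices. Those results concern a constant probability of failure, so they cannot be carried through an exponentially rare event such as saturation. To our knowledge, no algorithm-independent limit on the exponent in (2) was known.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $X_S$ for the columns indexed by $S$, and $P_U$, $P_U^\perp$ for the projections onto a subspace $U$ and its complement. The soft-threshold function is $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$. We put $\eta(x)=\eta(x;1)$ and $\psi(x)=x-\eta(x)$. The letter $Z$ denotes a standard Gaussian scalar or vector independent of everything else. Constants $C,c>0$ may change between lines. They may depend on the model and on parameters fixed in a statement, but never on $n$, $t$, $\epsilon$, or the algorithm.

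**Outline.** Section 2 describes the algorithms and the saturation exponent. Section 3 states the main results and derives them from Theorem 1 and a posterior lemma. That lemma is proved in Section 4, and Theorem 1 in Section 5. Section 6 discusses what remains open.

## 2 MATRIX–VECTOR ALGORITHMS FOR LASSO

Throughout, $\lambda>0$ is fixed, and $X,\beta,w$ are independent and satisfy the following.

**(A1) Measurement matrix.** The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and $n/p\to\delta\in(0,1)$.

**(A2) Signal.** The entries of $\beta$ are i.i.d. copies of a sub-Gaussian variable $B$ with $\mathbb EB^2>0$.

**(A3) Measurement noise.** The entries of $w$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

These are the assumptions of [Rush, 2020], restricted to $\delta<1$ and Gaussian noise.

### 2.1 The Algorithms

An *algorithm with $t$ products* receives $y$ and an independent random seed. It makes $t$ adaptive queries, each returning $Xu$ or $X^Tg$ for a vector of its choice, and then outputs $\widetilde\beta\in\mathbb R^p$. Apart from measurability, its computations are unrestricted. Our lower bound holds even if it also receives $\beta$ and $w$.

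Two examples use two products per iteration. The AMP algorithm in (2) starts from $\beta^0=0$, $z^0=y$, and is

$$\beta^{t+1}=\eta(\beta^t+X^Tz^t;\theta_t),\qquad z^t=y-X\beta^t+\tfrac1n\|\beta^t\|_0\,z^{t-1}. \tag{3}$$

Its deterministic thresholds come from state evolution. They converge to $\theta_*$, where $(\tau_*,\theta_*)$ solves

$$\tau^2=\sigma^2+\tfrac1\delta\mathbb E[\eta(B+\tau Z;\theta)-B]^2,\qquad \lambda=\theta\big(1-\tfrac1\delta P(|B+\tau Z|>\theta)\big). \tag{4}$$

Iterative soft thresholding (ISTA) [Daubechies et al., 2004], with step size $1/L$, starts from $b^0=0$ and is

$$b^{t+1}=\eta\big(b^t+X^T(y-Xb^t)/L;\ \lambda/L\big). \tag{5}$$

### 2.2 Saturation of the LASSO Solution

For almost every $X$ and all $y$, the minimizer in (1) is unique and has at most $n$ nonzero entries [Tibshirani, 2013]. It is characterized by the condition that $v=X^T(y-X\widehat\beta)/\lambda$ is a subgradient of $\|\cdot\|_1$ at $\widehat\beta$. For $\gamma>0$ define

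$$\begin{aligned}
\mathcal S&=\{\|\widehat\beta\|_0=n\},\\
\mathcal S_\gamma&=\mathcal S\cap\{|\widehat\beta_i|\ge\gamma\text{ whenever }\widehat\beta_i\ne0\},\\
\mathcal T_\gamma&=\big\{\#\{i:|v_i|\ge1-\gamma\}\ge(1-\gamma)n\big\}.
\end{aligned}$$

These events are saturation, saturation with a margin, and near-saturation. They satisfy $\mathcal S_\gamma\subset\mathcal S\subset\mathcal T_\gamma$.

To state their probability, let

$$T(u,b)=\big((\eta(u)-b)^2,\ (\eta(u)-b)\psi(u),\ \psi(u)^2,\ \mathbb I\{|u|>1\}\big),$$

$$\mathsf H(x)=\inf_{a\in\mathbb R^4}\Big\{\frac1\delta\log\mathbb E\int_{\mathbb R}e^{a\cdot T(u,B)}du-a\cdot x\Big\}. \tag{6}$$

On $\mathcal X=\{x\in\mathbb R^4:x_1\ge0,\ x_3>0,\ 0\le x_4\le1\}$ define the continuous function

$$\begin{aligned}
\mathsf G(x)={}&\frac12-\frac{\log2\pi}{2\delta}-\frac{\log(\sigma^2+x_1)}2-\frac{\lambda x_2}{\sigma^2}+\Big(\frac1\delta-x_4\Big)\log\lambda-x_4-(1-x_4)\log(1-x_4)\\
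&-\frac12\min_{q>0}\Big\{\Big(\frac1\delta-1\Big)\log q+\frac q{\sigma^2}+\frac{\lambda^2(x_3+x_2^2/\sigma^2)}q\Big\}.
\end{aligned} \tag{7}$$

Finally, set

$$J=-\sup_{x\in\mathcal X,\ x_4=1}\{\mathsf G(x)+\mathsf H(x)\},\qquad J_0=\frac{\lambda}{\sigma(1-\sqrt\delta)}+\frac{\lambda^2}{2\sigma^2(1-\sqrt\delta)^2}.$$

**Theorem 1.** *Under (A1)–(A3), we have $0<J\le J_0$ and*

$$\lim_{n\to\infty}\frac1n\log P(\mathcal S)=\lim_{\gamma\to0}\limsup_{n\to\infty}\frac1n\log P(\mathcal T_\gamma)=-J.$$

## 3 MAIN RESULT

The main result says that no algorithm can fail much less often than the LASSO saturates.

**Theorem 2.** *Assume (A1)–(A3) and fix $\rho\in(0,1)$. There are $C$ and $n_0$ such that, for all $n\ge n_0$, all $\epsilon\in(0,1)$, and every algorithm with $t\le(1-\rho)n$ products,*

$$P\big(\|\widetilde\beta-\widehat\beta\|^2/p\ge\epsilon\big)\ \ge\ P(\mathcal S)\,\exp\Big\{-C\Big(n\sqrt{\epsilon\log(e/\epsilon)}+t+1\Big)\Big\}.$$

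**Remark 1.** The $n$ products $X^Te_1,\dots,X^Te_n$ determine $\widehat\beta$ exactly. With $(1-\rho)n$ products, the failure probability is still at least $e^{-Cn}$.

The exponent $J$ is approached by a standard algorithm.

**Theorem 3.** *Assume (A1)–(A3) and fix $L\ge(2+\delta^{-1/2}+\sqrt{2J_0})^2$. For every $E<J$ there are $C,c>0$ such that, for large $n$, the iterates (5) satisfy*

$$P\big(\|b^t-\widehat\beta\|^2/p>Ce^{-ct}\text{ for some }t\ge0\big)\le e^{-En}.$$

**Remark 2.** Consider a method with a bounded number of products per iteration. Suppose that, for each $t$ and all large $n$, its $t$-th iterate has mean squared distance at least $\nu_t^2$ from $\widehat\beta$ with probability at most $K_te^{-E_tn}$, where $\nu_t\to0$. Theorems 1 and 2 force $\limsup_tE_t\le J$. Theorem 3 provides such a guarantee with $E_t\to J$.

One can also fix the failure probability $e^{-En}$ and count products. If $E<J$, then $O(\log(e/\epsilon))$ products suffice for large $n$. If $E>J$ and $\epsilon$ is a small enough constant, then $\Omega(n)$ are necessary.

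**Remark 3.** There is no ceiling when $\delta>1$. For any $E$, the estimates (10) below put all singular values of $X$ in a fixed interval $[1/M,M]$ with probability $1-e^{-En}$. The cost is then strongly convex, and the conclusion of Theorem 3 holds for every $E$, with $L$ depending on $E$.

The algorithm in (2) does not reach the ceiling, however it is analyzed.

**Proposition 4.** *Under (A1)–(A3), the AMP iterates (3) satisfy*

$$\lim_{\epsilon\to0}\limsup_{t\to\infty}\limsup_{n\to\infty}-\frac1n\log P\big(\|\beta^t-\widehat\beta\|^2/p\ge\epsilon\big)=0.$$

The proofs start from two elementary lemmas.

**Lemma 1.** *For each $K>0$ there is $M\ge1$ such that, for large $n$, with probability at least $1-e^{-Kn}$,*

$$\|X\|\le M,\qquad \|w\|^2+\|y\|^2+\|\widehat\beta-\beta\|^2\le Mn. \tag{8}$$

*For each $K>0$ and $\gamma\in(0,1)$ there is $M'$ such that, with the same probability,*

$$\|\Delta\|\le M'\big(\|X\Delta\|+\|\Delta_{I^c}\|_1/\sqrt n\big)\quad\text{for all }\Delta\in\mathbb R^p\text{ and }|I|\le(1-\gamma)n. \tag{9}$$

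*Proof.* For $a>0$ and $2\le|I|=m\le n$, we use the bounds

$$P\big(\|X\|>1+\sqrt{p/n}+a\big)\le e^{-na^2/2},\qquad P\big(\sigma_{\min}(X_I)\le a\big)\le\Big(\frac{e\,a\,n}{n-m+1}\Big)^{n-m+1} \tag{10}$$

from [Davidson and Szarek, 2001, Thm. II.13] and [Halko et al., 2011, Prop. A.3]. The first, together with Chernoff bounds for $\|w\|^2$ and $\|\beta\|^2$, controls $X,w,\beta$ and $y$.

Take $m=\lceil(1-\gamma/2)n\rceil$. By a union bound, all submatrices with $m$ columns have $\sigma_{\min}>a$, except with probability $2^p(2ea/\gamma)^{\gamma n/2}$. The exponential rate of this bound can be made as large as we like by taking $a$ small.

Given $I$ and $\Delta$, extend $I$ to a set $I'$ of size $m$ by adding the positions of the largest entries of $|\Delta_{I^c}|$. Then

$$\|\Delta_{(I')^c}\|\le\frac{\|\Delta_{I^c}\|_1}{\sqrt{\gamma n/2}},\qquad a\|\Delta_{I'}\|\le\|X\Delta\|+\|X\|\,\|\Delta_{(I')^c}\|,$$

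which gives (9). To bound $\|\widehat\beta\|$, apply (9) with $\gamma=1/2$, $I=\emptyset$ and $\Delta=\widehat\beta$. The inequality $\mathcal C(\widehat\beta)\le\mathcal C(0)$ supplies $\|X\widehat\beta\|\le2\|y\|$ and $\lambda\|\widehat\beta\|_1\le\|y\|^2/2$. ∎

By a *pair* $(S,s)$ we mean a set $S$ of $n$ columns together with signs $s\in\{\pm1\}^S$. There are at most $3^p$ pairs. For each, put

$$r=\lambda X_S^{-T}s,\qquad b=X_S^{-1}(y-r). \tag{11}$$

By the optimality conditions, $\widehat\beta$ has support $S$ and signs $s$ if and only if

$$\|X_{S^c}^Tr\|_\infty\le\lambda\quad\text{and}\quad s_ib_i>0\text{ for all }i\in S. \tag{12}$$

In that case $\widehat\beta_S=b$.

**Lemma 2.** *We have $P(\mathcal S)\ge e^{-(J_0+o(1))n}$. Moreover, for large $n$ and all $\gamma>0$,*

$$P(\mathcal S_\gamma)\ge\tfrac12P(\mathcal S)\,e^{-C(\gamma+\gamma^2)n}.$$

*Proof.* Condition on $X$ and $\beta$. For a Borel set $R$ and a vector $a$, the form of the Gaussian density gives

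$$P(y\in R+a)\ge\mathbb E\Big[\mathbb I\{y\in R\}\,e^{-(\|a\|\|w\|+\|a\|^2/2)/\sigma^2}\Big]. \tag{13}$$

Call a pair admissible if it satisfies the first condition in (12), which involves only $X$. Let $Q_{S,s}=\{X_Sx:s_ix_i>0\text{ for all }i\}$. Then $\mathcal S$ is the disjoint union, over admissible pairs, of the events $\{y\in r+Q_{S,s}\}$.

The closures of the admissible cones $Q_{S,s}$ cover $\mathbb R^n$. Indeed, for any $y$, maximize $y^Tg$ over the polytope $\{g:\|X^Tg\|_\infty\le\lambda\}$. An optimal basis of this linear program is an admissible pair whose closed cone contains $y$.

Every admissible pair has $\|r\|\le\lambda\sqrt p/\sigma_{\min}(X^T)$. In probability, $\sigma_{\min}(X^T)\to\delta^{-1/2}-1$ and $\|w\|/\sqrt n\to\sigma$. Summing (13) with $R=Q_{S,s}$ and $a=r$ proves the first claim.

For the second, take $R=r+Q_{S,s}$ and $a=\gamma X_Ss$, so that $\|a\|\le\gamma\|X\|\sqrt n$. The set $R+a$ is contained in $R$, and $\mathcal S_\gamma$ holds on it. Sum (13) and restrict to the event (8) with $K=J_0+1$. By the first claim, this restriction removes at most half of $P(\mathcal S)$. ∎

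The next lemma, proved in Section 4, is the core of the lower bound. It says that an algorithm cannot exclude that $b$ has been moved by Gaussian noise in about $n-t$ directions.

**Lemma 3.** *Fix $\rho\in(0,1)$ and $K,\xi_0>0$. There is $C$ such that the following holds for large $n$ and every algorithm with $t\le(1-\rho)n$ products. For each pair $(S,s)$ there are a $\sigma$-field $\mathcal F$, an event $\mathcal G\in\mathcal F$, and a subspace $W\subset\mathbb R^S$ of dimension at least $n-t-3$, such that:*

1. *$\widetilde\beta$, $X_{S^c}$, $r$ and $W$ are $\mathcal F$-measurable.*
2. *On $\mathcal G$, for all $0<\xi\le\xi_0$, the conditional laws satisfy*
$$P(b+\xi P_WZ\in\cdot\mid\mathcal F)\le e^{C(t+1)}P(b\in\cdot\mid\mathcal F).$$
3. *With probability at least $1-e^{-Kn}$, the events $\mathcal G$ of all pairs occur.*

**Proof of Theorem 2.** Put

$$\xi^2=\frac{8\epsilon p}{\rho n},\qquad \ell^2=2\log\frac{20}{\rho\epsilon},\qquad\gamma=\xi\ell.$$

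Then $\xi\le C$ and $\gamma\le C\sqrt{\epsilon\log(e/\epsilon)}\le C$. By Lemma 2 there is $K$, independent of $\epsilon$, with $e^{-Kn}\le P(\mathcal S_\gamma)/2$ for large $n$. Apply Lemma 3 with this $K$.

Fix a pair, and define the $\mathcal F$-measurable event and set

$$\mathcal A=\{\|X_{S^c}^Tr\|_\infty\le\lambda\},\qquad O=\{x\in\mathbb R^S:s_ix_i>0\ \forall i,\ \|x-\widetilde\beta_S\|^2\ge\epsilon p\}.$$

On $\mathcal A\cap\{b\in O\}$, the LASSO has signed support $(S,s)$ and the algorithm fails. These events are therefore disjoint for different pairs.

Let $d=\dim W\ge\rho n/2$, and take probabilities over $Z$ alone. For a centered Gaussian vector, the probability of a symmetric box is at least the product of the marginal probabilities [Šidák, 1967]. The coordinates of $P_WZ$ have variance at most one, so

$$P_Z\big(\|\xi P_WZ\|_\infty<\gamma\big)\ge(1-e^{-\ell^2/2})^n\ge e^{-\rho\epsilon n/10}.$$

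Among balls of a given radius, a centered Gaussian law gives the most mass to the centered one. Since $\epsilon p/\xi^2\le d/4$,

$$P_Z\big(\|b+\xi P_WZ-\widetilde\beta_S\|^2<\epsilon p\big)\le P(\chi^2_d\le d/4)\le e^{-0.3d}\le e^{-0.15\rho n}.$$

Hence, for large $n$, the condition $\min_is_ib_i\ge\gamma$ implies $P_Z(b+\xi P_WZ\in O)\ge\frac12e^{-\rho\epsilon n/10}$. Part 2 of Lemma 3 now gives

$$\begin{aligned}
P(\mathcal A,\ b\in O)&\ge e^{-C(t+1)}P(\mathcal A,\ \mathcal G,\ b+\xi P_WZ\in O)\\
&\ge\tfrac12e^{-C(t+1)-\epsilon n}\,P\big(\mathcal A,\ \mathcal G,\ \min_is_ib_i\ge\gamma\big).
\end{aligned}$$

Sum over pairs. By (12) and part 3 of Lemma 3, the last probabilities add up to at least $P(\mathcal S_\gamma)-e^{-Kn}\ge P(\mathcal S_\gamma)/2$. Lemma 2 finishes the proof. ∎

**Proof of Theorem 3.** We follow the near-active-set argument of [Bayati and Montanari, 2012, Lemma 3.1] and [Rush, 2020, Lemma 4]. The new input is that it fails only with the exponent of Theorem 1.

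Choose $\gamma$ with $\limsup\frac1n\log P(\mathcal T_\gamma)<-E$. By Lemma 1 with $K=J$, and by (10), the following hold with probability at least $1-e^{-En}$ for large $n$: the event $\mathcal T_\gamma$ does not occur, (8) and (9) are true, and $\|X\|^2\le L$. We work on this event.

The set $I=\{i:|v_i|\ge1-\gamma\}$ has at most $(1-\gamma)n$ elements and contains the support of $\widehat\beta$. For $x=\widehat\beta+\Delta$,

$$g(x):=\mathcal C(x)-\mathcal C(\widehat\beta)=\tfrac12\|X\Delta\|^2+\lambda(\|x\|_1-v^Tx)\ge\tfrac12\|X\Delta\|^2+\lambda\gamma\|\Delta_{I^c}\|_1.$$

By (9), $\|\Delta\|\le C(\sqrt{g(x)}+g(x)/\sqrt n)$. Since $g(0)\le Mn$, there is a constant $C_1$ with $\|\Delta\|^2\le C_1g(x)$ whenever $g(x)\le g(0)$.

Linear convergence follows from this quadratic growth in the usual way [Necoara et al., 2019]. Because $L\ge\|X\|^2$,

$$\mathcal C(b^{t+1})\le\min_x\big\{\mathcal C(x)+\tfrac L2\|x-b^t\|^2\big\}.$$

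In particular $g(b^t)$ is nonincreasing. Taking $x=b^t+a(\widehat\beta-b^t)$ with $a=\min\{1,1/(LC_1)\}$ gives $g(b^{t+1})\le(1-a/2)g(b^t)$. Thus $\|b^t-\widehat\beta\|^2\le C_1Mn(1-a/2)^t$ for all $t$. ∎

**Proof of Proposition 4.** We perturb the noise level while keeping the thresholds. Let $(\tau',\theta')$ solve (4) with $\sigma'$ in place of $\sigma$.

There are $\sigma'$ arbitrarily close to $\sigma$ with $\theta'\ne\theta_*$. Otherwise, since $(\tau',\theta')$ determines $\sigma'$, the analytic function $\tau\mapsto P(|B+\tau Z|>\theta_*)$ would equal $\delta(1-\lambda/\theta_*)<1$ at uncountably many points. It would then be constant, although it tends to one as $\tau\to\infty$. Fix such a $\sigma'$.

Let $\mathcal L(\tau,\theta)$ be the law of $(\eta(B+\tau Z;\theta),B)$. This law determines $(\tau,\theta)$: given $B$, the density of the first coordinate on $(0,\infty)$ is that of $\mathcal N(B-\theta,\tau^2)$. In the Wasserstein distance $\mathsf W_2$, the law is 1-Lipschitz in each parameter. Its second moment diverges as $\tau\to\infty$. Hence

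$$D_0=\inf_{\tau\ge\sigma'}\mathsf W_2\big(\mathcal L(\tau,\theta_*),\mathcal L(\tau',\theta')\big)>0.$$

Suppose the noise level is $\sigma'$. By [Bayati and Montanari, 2012, Thms. 1.1 and 1.5], the empirical law of $(\beta_i^{t+1},\beta_i)$ converges in $\mathsf W_2$ to $\mathcal L(\tau,\theta_t)$ for some $\tau\ge\sigma'$. That of $(\widehat\beta_i,\beta_i)$ converges to $\mathcal L(\tau',\theta')$.

For large $t$ we have $|\theta_t-\theta_*|\le D_0/2$. So for $\epsilon<D_0^2/4$, the failure probability at noise level $\sigma'$ tends to one. By a change of measure, the failure exponent at noise level $\sigma$ is at most $\mathrm{KL}(\mathcal N(0,\sigma'^2)\,\|\,\mathcal N(0,\sigma^2))$. This tends to zero as $\sigma'\to\sigma$. ∎

## 4 POSTERIOR LEMMA

This section proves Lemma 3. We use the Gaussian conditioning property behind state evolution [Bolthausen, 2014, Bayati and Montanari, 2011]. Suppose a matrix $A$ with i.i.d. centered Gaussian entries is multiplied on the right and left by adaptively chosen vectors, spanning $U$ and $V$ respectively. Given the answers, $P_V^\perp AP_U^\perp$ is distributed as $P_V^\perp GP_U^\perp$, with $G$ an independent copy of $A$. This follows by induction, since each query reveals at most one row or column of the remaining block, in a basis determined by the past.

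Fix a pair and write $A=X_S$. By (11),

$$b=\beta_S+A^{-1}z,\qquad z=X_{S^c}\beta_{S^c}+w-r.$$

**Step 1: conditioning on the residual.** Let $P_r$ be the law of $\lambda rs^T/\|r\|^2+P_r^\perp G$. This is the Gaussian law conditioned on $A^Tr=\lambda s$ for a *fixed* vector $r$. We claim that the law of $A$ given the *random* vector $r=\lambda A^{-T}s$ is

$$\frac{|\det A|}{\mathbb E_r|\det A|}\,P_r(dA). \tag{14}$$

Let $\phi(r,A)$ be continuous, with compact support in $\{r\ne0\}$, and let $\varphi_r$ be the density of $A^Tr$. Then

$$\mathbb E\,\phi(A^{-T}a,A)=\int\varphi_r(a)\,\mathbb E\big[|\det A|\,\phi(r,A)\,\big|\,A^Tr=a\big]\,dr.$$

Indeed, by the substitution $a=A^Tr$ and Fubini's theorem, both sides have the same integral against any test function of $a$. Both are also continuous in $a$. Taking $a=\lambda s$ proves (14).

Condition on $\beta,w,X_{S^c},r$ and the seed, which fixes $z$. The product $A\beta_S$ determines $y$, and each product with $X$ or $X^T$ needs one product with $A$ or $A^T$. So the algorithm can be simulated with $t+1$ queries to $A$.

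Let $U$ be the span of the right queries, and let $V$ be the span of $r$ and the left queries. Put

$$F=V+AU+\operatorname{span}(z),\qquad\dim F\le t+3.$$

Reveal $P_FA$ by further left queries, and let $\mathcal F$ be generated by everything revealed. Since $AU\subset F$, under $P_r$ and given $\mathcal F$ we have

$$A\overset d=P_FA+P_F^\perp GP_U^\perp. \tag{15}$$

The true conditional law is (15) weighted by $|\det A|$.

Set $W=\ker P_FA$. As $A$ is almost surely invertible, $W$ has dimension $d=n-\dim F$, and $W\cap U=\{0\}$. This proves part 1.

**Step 2: the conditional law of $b$.** Let $x_0$ minimize $\|P_U^\perp x\|$ subject to $P_FAx=z$, and let $D$ be the minimum. Then $P_U^\perp x_0$ is orthogonal to $P_U^\perp W$. Define a positive operator $\Sigma$ on $W$ by $\langle x,\Sigma^{-1}x\rangle=\|P_U^\perp x\|^2$. Thus $\Sigma\succeq I$, and $P_U^\perp\Sigma^{1/2}$ is an isometry on $W$.

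Assume $D>0$, which will hold on $\mathcal G$. The map $Y=P_F^\perp GP_U^\perp\Sigma^{1/2}$ from $W$ to $F^\perp$ and the vector $g=P_F^\perp GP_U^\perp x_0/D$ are independent. In orthonormal bases they have i.i.d. $\mathcal N(0,1/n)$ entries, and $Y$ is $d\times d$. Since $z\in F$, (15) gives

$$A^{-1}z=x_0-D\,\Sigma^{1/2}\zeta,\qquad\zeta=Y^{-1}g.$$

As a map from $W^\perp\oplus W$ to $F\oplus F^\perp$, the matrix $A$ is block triangular. So $|\det A|$ is an $\mathcal F$-measurable multiple of $|\det Y|$. Under the weighted law, the density of $\zeta$ is therefore proportional to

$$\mathbb E\big[(\det Y)^2e^{-n\|Y\zeta\|^2/2}\big]\ \propto\ (1+\|\zeta\|^2)^{-(d+2)/2}.$$

To see the last step, rotate $\zeta$ onto the first axis and rescale the first column of $Y$ by $(1+\|\zeta\|^2)^{1/2}$.

This is the density of a standard Gaussian vector divided by an independent $\sqrt{\chi_2^2}$. Hence, given $\mathcal F$, the vector $b$ has the Student law

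$$\int_0^\infty\mathcal N(\beta_S+x_0,\ q\Sigma)\,\pi(q)\,dq,\qquad\pi(q)=\frac{D^2}{2q^2}e^{-D^2/(2q)}. \tag{16}$$

**Step 3: adding noise.** Adding an independent $\mathcal N(0,\xi^2\Sigma)$ vector replaces $q$ by $q+\xi^2$ in (16). We have

$$\frac{\pi(q)}{\pi(q+\xi^2)}=\Big(1+\frac{\xi^2}q\Big)^2\exp\Big\{-\frac{D^2\xi^2}{2q(q+\xi^2)}\Big\}.$$

For $q\ge\xi^2$ this ratio is at most $4$. For $q<\xi^2$ it is at most $4\xi^4q^{-2}e^{-D^2/(4q)}\le35\xi^4/D^4$.

Since $\Sigma\succeq I$, the density of $\mathcal N(0,\xi^2I)$ on $W$ is at most $(\det\Sigma)^{1/2}$ times that of $\mathcal N(0,\xi^2\Sigma)$. Thus

$$P(b+\xi P_WZ\in\cdot\mid\mathcal F)\le\Big(4+\frac{35\xi^4}{D^4}\Big)(\det\Sigma)^{1/2}\,P(b\in\cdot\mid\mathcal F). \tag{17}$$

**Step 4: bounding $D$ and $\det\Sigma$.** Orthonormalize the right queries in the order they were made. This gives a basis $u_1,\dots,u_m$ of $U$, with $m\le t+1$. For constants $a\le1\le M$, let $\mathcal G\in\mathcal F$ be the event that $\|P_FA\|\le M$, $\|z\|\ge1$, and

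$$\operatorname{dist}\big(Au_j,\ \operatorname{span}(z,Au_1,\dots,Au_{j-1})\big)\ge a\qquad\text{for all }j\le m. \tag{18}$$

Write $\operatorname{vol}$ for the volume of the parallelepiped spanned by a list of vectors, and let $e_1,\dots,e_d$ be an orthonormal basis of $W$. Computing $\operatorname{vol}(u_1,\dots,u_m,e_1,\dots,e_d)$ in two ways, and then doing the same with $x_0$ appended, gives

$$\begin{aligned}
\operatorname{vol}(P_W^\perp u_1,\dots,P_W^\perp u_m)&=(\det\Sigma)^{-1/2},\\
\operatorname{vol}(P_W^\perp x_0,P_W^\perp u_1,\dots,P_W^\perp u_m)&=D(\det\Sigma)^{-1/2}\le D.
\end{aligned}$$

The map $P_FA$ sends $P_W^\perp u_j$ to $Au_j$ and $P_W^\perp x_0$ to $z$. On $\mathcal G$, both image lists have volume at least $a^m$. Therefore

$$(\det\Sigma)^{1/2}\le(M/a)^m,\qquad D\ge a^m/M^{m+1}.$$

With (17), this proves part 2.

**Step 5: the probability of $\mathcal G$.** Work under $P_r$, at the time $u_j$ is queried. Project $Au_j$ onto the orthogonal complement of $r$, $z$, the earlier left queries, and $Au_1,\dots,Au_{j-1}$. Given the past, the projection is $\mathcal N(0,I/n)$ on a space of dimension at least $\rho n/2$. Since $P(\chi_k^2\le xk)\le(ex)^{k/2}$, for small $a$ condition (18) fails with $P_r$-probability at most $n(2ea^2/\rho)^{\rho n/4}$.

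Under $P_r$, $|\det A|$ is a constant times a product of independent variables $\chi_1,\dots,\chi_{n-1}$. As $\mathbb E\chi_j^2\le2(\mathbb E\chi_j)^2$, the weight in (14) has second moment at most $2^n$. By Cauchy–Schwarz, the true probability that (18) fails is at most $[2^nn(2ea^2/\rho)^{\rho n/4}]^{1/2}$.

Finally, $w$ is independent of $z-w$, so $P(\|z\|<1)\le P(\sigma^2\chi_n^2<1)$. This decays faster than any exponential. The probability that some pair violates $\mathcal G$ is thus at most

$$P(\|X\|>M)+3^p\Big(\big[2^nn(2ea^2/\rho)^{\rho n/4}\big]^{1/2}+P(\sigma^2\chi_n^2<1)\Big).$$

For $M$ large and $a$ small, this is below $e^{-Kn}$ for large $n$, which proves part 3. ∎

## 5 DENSITY LEMMA

To prove Theorem 1 we use the exact law of $\widehat u=\widehat\beta+v$. This vector determines $\widehat\beta=\eta(\widehat u)$ and $v=\psi(\widehat u)$. Pairing the LASSO with its subgradient to obtain a density is due to [Zhou, 2014], for a fixed design. Averaging over the design is a Kac–Rice computation, of the kind carried out for smooth empirical risks in [Maillard et al., 2020, Asgari et al., 2025].

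For $u\in\mathbb R^p$, write $x(u)=\frac1n\sum_{i=1}^pT(u_i,\beta_i)$. In particular $nx_4(\widehat u)=\|\widehat\beta\|_0$.

**Lemma 4.** *Given $\beta$, the vector $\widehat u$ has a density $f$. For every compact $\mathcal K\subset\mathcal X$,*

$$f(u)=\exp\{n\,\mathsf G(x(u))+o(n)\}$$

*uniformly over all $u$ and $\beta$ with $x(u)\in\mathcal K$.*

*Proof.* Fix a support $S$ of size $k\le n$ and signs $s$. For $a\in\mathbb R^S$, let $b(a)$ solve $X_S^T(y-X_Sb)=a$. Let $\varphi_b$ be the density of $X^T(y-X_Sb)$. For continuous compactly supported $\phi$,

$$\begin{aligned}
&\mathbb E\,\phi\big(b(a),X_{S^c}^T(y-X_Sb(a))\big)\\
&\qquad=\iint\phi(b,a')\,\varphi_b(a,a')\,\mathbb E\big[\det X_S^TX_S\,\big|\,X^T(y-X_Sb)=(a,a')\big]\,db\,da'.
\end{aligned}$$

As in Step 1 of Section 4, a change of variables proves this for almost every $a$. The left side is continuous in $a$. The formulas below show that the right side is continuous for $a\ne0$. So the identity holds at $a=\lambda s$. For $k=0$ it is immediate.

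Now let $u$ be such that $\eta(u)$ has signed support $(S,s)$. Put $h=\eta(u)-\beta$ and $r=w-Xh$. The optimality conditions give

$$f(u)=\lambda^{p-k}\,\varphi_{\eta(u)_S}(\lambda\psi(u))\;\mathbb E\big[\det X_S^TX_S\,\big|\,X^Tr=\lambda\psi(u)\big].$$

Write $x=x(u)$, $\tau^2=\sigma^2+x_1$, and $\Omega=I-hh^T/(n\tau^2)$. Then $\det\Omega=\sigma^2/\tau^2$ and $\Omega^{-1}=I+hh^T/(n\sigma^2)$.

The vector $r$ is $\mathcal N(0,\tau^2I)$. Given $r$, the rows of $X$ are independent, with laws $\mathcal N(-r_ih/(n\tau^2),\Omega/n)$. With $q=\|r\|^2/n$, it follows that $X^Tr$ is conditionally $\mathcal N(-qh/\tau^2,q\Omega)$ and independent of $P_r^\perp X$.

Given also $X_S^Tr=a$, we have $X_S^TX_S=aa^T/(nq)+\mathcal W$. Here $\mathcal W$ is Wishart with $n-1$ degrees of freedom and scale $\Omega_{SS}/n$. Whiten $\mathcal W$, rotate the rank-one term onto the first axis, and expand the determinant. This yields

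$$\mathbb E\det\Big(\frac{aa^T}{nq}+\mathcal W\Big)=\frac{n!}{(n-k)!\,n^k}R(q),\qquad R(q)=\det\Omega_{SS}\Big[1-\frac kn+\frac{a^T\Omega_{SS}^{-1}a}{nq}\Big].$$

At $a=\lambda s$,

$$\frac{\sigma^2}{\tau^2}\min\Big\{1,\frac{\lambda^2}q\Big\}\le R(q)\le1+\frac{\lambda^2\tau^2}{\sigma^2q}.$$

Integrating over $q\sim\tau^2\chi_n^2/n$ gives

$$\begin{aligned}
f(u)={}&\frac{(n/2)^{n/2}\,\lambda^{p-k}\,e^{-n\lambda x_2/\sigma^2}}{\Gamma(n/2)\,(2\pi)^{p/2}\,\sigma\tau^{n-1}}\cdot\frac{n!}{(n-k)!\,n^k}\\
&\times\int_0^\infty q^{\frac{n-p}2-1}\exp\Big\{-\frac n2\Big[\frac q{\sigma^2}+\frac{\lambda^2(x_3+x_2^2/\sigma^2)}q\Big]\Big\}R(q)\,dq.
\end{aligned}$$

On $\mathcal K$, the coefficient of $1/q$ in the exponent is bounded above and away from zero. Laplace's method therefore applies uniformly, and with Stirling's formula it gives (7). ∎

**Proof of Theorem 1.** Let $\mu_n(\mathcal K)=\mathbb E\,\mathrm{Leb}\{u:x(u)\in\mathcal K\}$. The measure $e^{-(\eta(u)-b)^2}du\,P(B\in db)$ is finite, and $T$ has exponential moments near the origin under it. Apply Cramér's theorem to its normalization and remove the tilt $e^{-nx_1}$. This gives

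$$\limsup\tfrac1n\log\mu_n(\mathcal K)\le\sup_{\mathcal K}\mathsf H,\qquad\liminf\tfrac1n\log\mu_n(\mathcal O)\ge\sup_{\mathcal O}\mathsf H \tag{19}$$

for compact $\mathcal K$ and open $\mathcal O$. By (6), $\mathsf H$ is concave and upper semicontinuous.

Fix $K=J_0+1$ and the corresponding $M$ in (8). By Lemma 2, $e^{-Kn}$ is negligible compared with $P(\mathcal S)$.

*Upper bound for $\mathcal S$.* On $\mathcal S$ and (8), the point $x(\widehat u)$ lies in a fixed compact set $\mathcal K_0\subset\mathcal X\cap\{x_4=1\}$. Lemmas 2 and 4 and (19) give

$$-J_0\le\limsup\tfrac1n\log P(\mathcal S)\le\max_{\mathcal K_0}(\mathsf G+\mathsf H)\le-J. \tag{20}$$

*Lower bound for $\mathcal T_\gamma$.* Take $x\in\mathcal X$ with $x_4=1$ and $\mathsf H(x)>-\infty$. Let $x^0=\delta^{-1}\mathbb ET(U_0,B)$, with $U_0$ uniform on $[-1,1]$ and independent of $B$. Then $x^0\in\mathcal X$ and $x^0_4=0$. Jensen's inequality gives $\mathsf H(x^0)\ge\delta^{-1}\log2$.

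For $0<a<\gamma<1$, a small ball around $x^a=(1-a)x+ax^0$ lies in $\{1-\gamma<x_4<1\}$. Lemma 4 and (19) give

$$\liminf\tfrac1n\log P(\mathcal T_\gamma)\ge\mathsf G(x^a)+\mathsf H(x^a).$$

Let $a\to0$, using the concavity of $\mathsf H$, and then optimize over $x$:

$$\liminf\tfrac1n\log P(\mathcal T_\gamma)\ge-J. \tag{21}$$

*Comparison of $\mathcal T_\gamma$ with $\mathcal S$.* Condition on $\beta$ and let $\gamma\le1/10$. On $\mathcal T_\gamma\cap\{x_1\le M\}$ we have $x_3\ge1/2$. So $x$ lies in a compact subset of $\mathcal X$ that does not depend on $\gamma$, and $f\le e^{Cn}$ there.

Let $N(u)=\#\{i:1-\gamma\le|u_i|\le1\}$. Integrating coordinate by coordinate,

$$\int e^{-nx_1(u)}\gamma^{-N(u)}du\le(\sqrt\pi+4)^p.$$

Hence $P(\mathcal T_\gamma,\ x_1\le M,\ N\ge\gamma'n)\le e^{Cn}\gamma^{\gamma'n}$. This is at most $e^{-Kn}$ for $\gamma'=(C+K)/\log(1/\gamma)$.

On the rest of $\mathcal T_\gamma\cap\{x_1\le M\}$, the number $k=nx_4(u)$ satisfies $0\le n-k\le(\gamma+\gamma')n$. Form $u'$ by adding $3$ to the first $n-k$ coordinates of $u$ that lie in $[-1,1]$. Then $x_4(u')=1$. Since $\eta$ and $\psi$ are 1-Lipschitz, $\|x(u')-x(u)\|\le C\sqrt{\gamma+\gamma'}$.

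Write $o_\gamma(1)$ for a nonnegative quantity that tends to zero with $\gamma$. Lemma 4 and the uniform continuity of $\mathsf G$ on compact sets give $f(u)\le e^{(o_\gamma(1)+o(1))n}f(u')$. The map $u\mapsto u'$ is a translation on each of at most $\sum_{j\le(\gamma+\gamma')n}\binom pj\le e^{o_\gamma(1)n}$ pieces. Therefore

$$P(\mathcal T_\gamma)\le e^{(o_\gamma(1)+o(1))n}P(\mathcal S)+2e^{-Kn}.$$

Together with (20) and (21), this proves both limits. It also shows that $J\le J_0$ and $-J=\max_{\mathcal K_0}(\mathsf G+\mathsf H)$.

*Positivity.* It remains to show that $\mathsf G(x)+\mathsf H(x)<0$ whenever $x_4=1$. Let $q$ attain the minimum in (7), and put $\tau^2=\sigma^2+x_1$ and $\theta=\lambda\tau/\sqrt q$. In (6), choose $a$ so that

$$a\cdot T(u,b)=-\frac{(\eta(u)+\theta\psi(u)-b)^2}{2\tau^2}-\mathbb I\{|u|>1\}\log\theta.$$

The substitution $u\mapsto\eta(u)+\theta\psi(u)$ gives $\int e^{a\cdot T}du=\sqrt{2\pi}\,\tau/\theta$. Hence

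$$\mathsf H(x)\le\frac1\delta\log\frac{\sqrt{2\pi}\,\tau}\theta+\frac{x_1+2\theta x_2+\theta^2x_3}{2\tau^2}+\log\theta.$$

On adding (7), the logarithms cancel and leave

$$\mathsf G(x)+\mathsf H(x)\le-\frac1{2\sigma^2}\Big(\frac{\sigma^2-\theta x_2}\tau-\frac{\lambda\tau}\theta\Big)^2-\frac\lambda\theta<0.\qquad∎$$

## 6 DISCUSSION

Under (A1)–(A3), a convergence guarantee of the form (2) can be improved until its exponent approaches $J$, and no further. The improvement requires changing the algorithm, because the fixed thresholds of (3) cannot adapt to a small fluctuation of the noise level.

Our bounds match only as $\epsilon\to0$. For fixed $\epsilon\in(0,1)$, the best exponent with $o(n)$ products lies between $J$ and $J+C\sqrt{\epsilon\log(e/\epsilon)}$, and we have not determined it. The results concern the distance from an iterate to $\widehat\beta$, and do not give the large deviations of the statistical loss itself. Finally, Lemmas 2 and 4 rely on Gaussian noise, and Lemma 3 relies on a Gaussian design. Whether saturation sets the optimal exponent for other distributions is open.
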